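# Bernstein Estimation of High Dimensional Distributions with Given Marginals: Minimax $L_2$ Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bernstein estimator of a $k$ dimensional copula density has variance of order $m^{k/2}/n$, where $m$ is the order of the polynomial. This has been proposed as a partial remedy for the curse of dimensionality. We determine how far the remedy can be taken when $m\ge2$ is fixed, $k$ grows and the observations are independent. Keeping the mean of the estimator forces a variance exponential in $k$. However, for bounded densities, this mean can be estimated to any fixed accuracy from polynomially many observations. If the density is bounded by 2 and $k^{r-1}\ll n\ll k^r$ for an integer $r\ge2$, the minimax mean integrated square error converges to

$$\frac2\pi\arcsin\left\{\left(\frac{m-1}{m+1}\right)^r\right\}.$$

The same order holds, up to a factor depending only on $M$, for estimating an arbitrary Bernstein copula density bounded by $M\ge2$. Both results remain true when the marginals are continuous but unknown.

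**Keywords:** Bernstein Copula, Curse of Dimensionality, Metric Entropy, Minimax Lower Bound, Noise Stability.

**JEL Classification:** C13, C14.

## 1 Introduction

Sancetta (2003) smoothed the histogram of a copula with the Bernstein operator and found that, inside the unit cube, the variance falls from order $m^k/n$ to order $m^{k/2}/n$. He interpreted this as a partial answer to the curse of dimensionality. The estimator has since been studied in detail for fixed $k$ (e.g. Sancetta and Satchell, 2004, Bouezmarni et al., 2010, and Janssen et al., 2014). Still, $m^{k/2}$ is exponential in $k$. A cost at least exponential also appears in the bounds for general smooth densities (McDonald, 2017) and for Gaussian smoothing of empirical measures (Goldfeld et al., 2020). For copulae, it is usually avoided by imposing a structure such as a simplified vine (Nagler and Czado, 2016).

Our aim is to find out how much of this cost is necessary. We accept the approximation error of the Bernstein operator and ask how small the remaining error can be made, by any method. We also ask how well a copula density can be estimated when it is exactly a Bernstein copula density. In both cases we assume a bound on the density, but no sparsity or conditional independence.

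The main contribution is a lower bound which, for densities bounded by 2, is attained in the limit together with its constant. Put $\lambda=(m-1)/(m+1)$. For fixed $m$ and each integer $r\ge2$, the minimax risk in the first problem tends to $(2/\pi)\arcsin\lambda^r$ throughout the range $k^{r-1}\ll n\ll k^r$. In the second problem, with a bound $M\geq2$, it lies asymptotically between this number and $2M\lambda^r$, although the coefficients of the polynomial need not be bounded. Hence, for fixed $m$ and $M$, the sample size needed for a small fixed error $\varepsilon$ is a power of $k$ with exponent $\log(1/\varepsilon)/\log(1/\lambda)+O(1)$.

Risks that fall in steps at integer powers of the dimension are known in regression. Ghorbani et al. (2021) found them for kernel methods, and Lu et al. (2024) obtained exact minimax constants over ellipsoids, where linear filters are optimal. Biau (2026) gives minimax rates over Sobolev ellipsoids on the Boolean cube. The preprint arXiv:2612.27425 finds, up to constant factors, the logarithm of the sample size needed to learn distributions under curvature bounds. Our classes are defined by pointwise constraints, and these can change the answer completely: bounded Boolean polynomials of fixed degree can be learned from $O(\log k)$ observations (see Eskenazis et al., 2023). To our knowledge, the limit above and the result for bounded Bernstein copula densities are new.

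The proofs use several earlier ideas. The truncation in Theorem 1 is the low degree method of Linial et al. (1993). Lemma 2 is a limiting form, for finite alphabets, of the decomposition and central limit theorem of De and Servedio (2014); we prove the form that we need. The reduction of a discrete problem to Borell's (1985) inequality follows Mossel et al. (2010). The gradient estimate in Lemma 3 is of the type due to Hamilton (1993).

Section 2 collects facts about the Bernstein operator. Section 3 gives finite sample bounds, and Section 4 states the main result. Section 5 contains an example. All proofs are in Section 6, and Section 7 lists what remains open.

## 2 Bernstein Copulae and the Spectrum of the Bernstein Operator

Give $\Omega=\{0,\dots,m-1\}$ the uniform distribution, and put

$$P_v(u)=\binom{m-1}{v}u^v(1-u)^{m-1-v},\qquad \beta_v=mP_v .$$

Each $\beta_v$ is a beta density. For $w:\Omega^k\to\mathbb R$ define

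$$(Tw)(\mathbf u)=\sum_{\mathbf v\in\Omega^k}w(\mathbf v)\prod_{j=1}^kP_{v_j}(u_j).$$

The adjoint is $(T^*f)(\mathbf v)=\int f(\mathbf u)\prod_j\beta_{v_j}(u_j)\,d\mathbf u$. Norms of functions are $L_2$ norms for the underlying probability measure, which is Lebesgue measure on the cube.

**Definition 1.** *A coefficient array is a function $w\ge0$ on $\Omega^k$ with $E[w\mid v_j]=1$ for every $j$. The polynomial $Tw$ is then a Bernstein copula density of order $m$. We write $\mathcal S_k(M)$ for the set of these densities with $w\le M$, and $\mathcal B_k(M)$ for the set with $Tw\le M$.*

Both sets are compact and convex, and $\mathcal S_k(M)\subset\mathcal B_k(M)$.

For $k=1$, $TT^*$ is the Bernstein–Durrmeyer operator (Derriennic, 1981). It is self-adjoint. By the beta and binomial moments, for $a<m$ it sends $u^a$ to a polynomial of degree $a$ with leading coefficient

$$\lambda_a=\prod_{i=1}^a\frac{m-i}{m+i}.$$

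Its eigenfunctions are therefore the orthonormal Legendre polynomials $L_a$, and there is an orthonormal basis $Q_0=1,Q_1,\dots,Q_{m-1}$ on $\Omega$ with $TQ_a=\lambda_a^{1/2}L_a$. Here $\lambda_1=\lambda$, and $Q_1(v)$ is $v$ standardized. The trace is

$$\tau=\sum_{a=0}^{m-1}\lambda_a=\frac1m\sum_v\int\beta_v^2=2^{2m-1}\binom{2m}{m}^{-1},$$

which is asymptotic to $\sqrt{\pi m}/2$ for large $m$.

**Notation.** *For $\alpha\in\Omega^k$, the symbols $Q_\alpha,L_\alpha,\lambda_\alpha$ denote products over the coordinates. The number $|\alpha|$ of nonzero entries is called the level. We write $a\ll b$ for $a/b\to0$.*

If $g=\sum_\alpha \hat g_\alpha Q_\alpha$, then

$$\|Tg\|^2=\sum_\alpha\lambda_\alpha\hat g_\alpha^2\le\sum_\alpha\lambda^{|\alpha|}\hat g_\alpha^2. \tag{1}$$

The marginal constraints on $w$ say that $\hat w_0=1$ and that $\hat w_\alpha=0$ at level one.

## 3 The Nonparametric Bernstein Copula Density in High Dimension

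Let $\mathbf u_1,\dots,\mathbf u_n$ be independent with copula density $c$. Let $v_{sj}=\lfloor mu_{sj}\rfloor$, with the point 1 assigned to the last cell. Sancetta's estimator is

$$\tilde c_B(\mathbf u)=\frac1n\sum_{s=1}^n\prod_{j=1}^k\beta_{v_{sj}}(u_j)=\sum_\alpha\lambda_\alpha^{1/2}\left(\frac1n\sum_{s=1}^nQ_\alpha(\mathbf v_s)\right)L_\alpha(\mathbf u). \tag{2}$$

Its mean is $c_m=Tw$, where $w$ is the array of cell averages of $c$. As $c$ ranges over the copula densities bounded by $M$, $c_m$ ranges over $\mathcal S_k(M)$. Very little can be gained in high dimension while this mean is kept.

**Proposition 1.** *At the independence copula, the integrated variance of $\tilde c_B$ is $(\tau^k-1)/n$. Any estimator whose mean is $c_m$ for every copula density $c\le2$ has integrated variance at least $[\tau^k-1-k(\tau-1)]/n$ there.*

We therefore allow arbitrary estimators, possibly randomized.

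**Definition 2.** *The minimax risks from $n$ independent observations are*

$$R_1(M)=\inf_{\hat f}\sup_{c\le M}E_c\|\hat f-c_m\|^2,$$

$$R_2(M)=\inf_{\hat f}\sup_{f\in\mathcal S_k(M)}E_f\|\hat f-f\|^2,\qquad R_3(M)=\inf_{\hat f}\sup_{f\in\mathcal B_k(M)}E_f\|\hat f-f\|^2,$$

*where $c$ runs over copula densities and the subscript of $E$ is the sampling density.*

The risk $R_1$ is the best possible replacement for the variance term of $\tilde c_B$. In $R_2$ and $R_3$ the Bernstein model is true. Drawing a point from $\prod_j\beta_{v_{sj}}$ converts an observation from $c$ into one from $c_m$. Consequently, for $M\ge2$,

$$R_1(2)\le R_1(M)\le R_2(M)\le R_3(M). \tag{3}$$

Let $\tilde c_r$ be (2) restricted to $\alpha=0$ and $2\le|\alpha|<r$.

**Theorem 1.** *Let $m\ge2$, $M\ge2$, $2\le r\le k$ and $K=\lfloor k/r\rfloor$.*

*i.*
$$R_1(2)\ge\lambda^r\left[\frac2\pi\left(\frac K{K+1}\right)^r-\frac{2n\log2}{K^r}\right].$$

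*ii. For every copula density $c\le M$,*
$$E_c\|\tilde c_r-c_m\|^2\le(M-1)\lambda^r+\frac Mn\sum_{j=2}^{r-1}\binom kj(\tau-1)^j .$$
*With $m$ in place of $\tau$, the right side also bounds $R_2(M)$.*

*iii. If $m$ and $M$ are fixed, $k\to\infty$ and $\log k\ll\log n\ll k$, then for $i=1,2$,*
$$R_i(M)=\exp\left\{-(1+o(1))\,\frac{\log(1/\lambda)\,\log n}{\log(k/\log n)}\right\}.$$

**Remark.** *Requiring $c$ to be continuously differentiable, as suffices for Condition 1 of Sancetta (2003), does not change $R_1$. By projection, an estimator may be taken to have values in $\mathcal S_k(M)$, and its risk is then $L_1$ continuous in $c$. Each copula density $c\le M$ is the $L_1$ limit of the polynomial copula densities $c_{m'}\le M$ as $m'\to\infty$.*

## 4 The Minimax Risk at Polynomial Sample Sizes

### 4.1 The Bernstein Operator as a Gaussian Noise Operator

We first describe the mechanism informally. When $k^{r-1}\ll n\ll k^r$, the data suffice to learn any fixed number of polynomials of level below $r$, and also nonlinear functions of them. Such functions have components at all levels, which $\tilde c_r$ discards.

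What is left depends on polynomials of level at least $r$ that are uncorrelated with products of polynomials whose levels add up to their own. These are asymptotically Gaussian. On functions of them, $T^*T$ acts as Gaussian noise with correlation at most $\lambda^r$. Among functions with values in $[-1,1]$, the sign of one Gaussian variable retains the most variance under such noise. This is the source of the arcsine.

### 4.2 The Limit of the Minimax Mean Integrated Square Error

**Condition 1.** *The integers $m\ge2$ and $r\ge2$ and the number $M\ge2$ are fixed, $k\to\infty$, and $k^{r-1}\ll n\ll k^r$.*

Our main result is the following.

**Theorem 2.** *Under Condition 1:*

*i.*
$$\lim R_1(2)=\lim R_2(2)=\frac2\pi\arcsin\lambda^r .$$

*ii.*
$$\frac2\pi\arcsin\lambda^r\le\liminf R_3(M)\le\limsup R_3(M)\le2M\lambda^r .$$

*iii. Statements i and ii also hold if the observations have unknown continuous marginals and the supremum is taken over these as well.*

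The lower bounds use only $n\ll k^r$, and the upper bounds use only $k^{r-1}\ll n$. The estimators giving the upper bounds are themselves Bernstein copula densities of order $m$.

## 5 Illustrative Example

For $r=2$ the least favourable copulae are easy to describe. Split the standardized cell indices $Q_1(\lfloor mu_j\rfloor)$ into two vectors $x$ and $y$ of equal length, draw a matrix $A$ of independent standard normal entries, and put

$$c=1+\operatorname{sign}(x'Ay).$$

The marginals are exactly uniform. If $n\ll k^2$, then on average over $A$ no estimator of $c_m$ is asymptotically better than the independence density.

Table I evaluates the formulae. The column $\tau^{100}$ is approximately $n$ times the integrated variance of $\tilde c_B$ at independence when $k=100$. The last three columns are the limits in Theorem 2.i as $k\to\infty$.

**TABLE I. Variance factor and limiting minimax risk.**

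| $m$ | $\tau$ | $\tau^{100}$ | $k\ll n\ll k^2$ | $k^2\ll n\ll k^3$ | $k^3\ll n\ll k^4$ |
|---|---|---|---|---|---|
| 2 | 1.333 | $10^{12.5}$ | 0.071 | 0.024 | 0.008 |
| 4 | 1.829 | $10^{26.2}$ | 0.234 | 0.139 | 0.083 |
| 12 | 3.102 | $10^{49.2}$ | 0.508 | 0.414 | 0.343 |

Theorem 2.ii cannot be reduced to the case of bounded coefficients. For $m\ge3$, let $\sigma(1)=1$, $\sigma(0)=\sigma(2)=-1/2$, and $\sigma=0$ elsewhere. Then $a=\sup|T\sigma|<1$. Given $J$, choose $\ell\ge2$ with $Ja^\ell\le\log2$ and disjoint sets $S_1,\dots,S_J$ of $\ell$ coordinates. The coefficient array

$$w=\prod_{i=1}^J\Big(1+\prod_{j\in S_i}\sigma(v_j)\Big)$$

has $Tw\le(1+a^\ell)^J\le2$, but $\max w=2^J$.

## 6 Proofs

We use two published inequalities.

*The geometric Brascamp–Lieb inequality* (Ball, 1989). If unit vectors $e_i\in\mathbb R^d$ and weights $b_i>0$ satisfy $\sum b_ie_ie_i'=I$, then $\int\prod f_i(e_i'x)^{b_i}dx\le\prod(\int f_i)^{b_i}$ for integrable $f_i\ge0$. Multiplying each $f_i$ by the normal density gives, for a standard normal vector $A$,

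$$E\prod_if_i(e_i'A)^{b_i}\le\prod_i\big(Ef_i(A_1)\big)^{b_i}. \tag{4}$$

*Borell's inequality* (Borell, 1985; see also Mossel et al., 2010). Let $Z,\tilde Z$ be jointly normal standard vectors with cross covariance $\rho I$, $0\le\rho<1$. If $g$ takes values in $[0,1]$ and $Eg(Z)=\Phi(a)$, then $Eg(Z)g(\tilde Z)\le P(Z_1\le a,\tilde Z_1\le a)$. This probability equals

$$\Phi(a)^2+\int_0^\rho\frac{e^{-a^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,dt.$$

Hence, for any $H$ with values in $[-1,1]$,

$$\operatorname{cov}\big(H(Z),H(\tilde Z)\big)\le\frac2\pi\arcsin\rho. \tag{5}$$

By martingale convergence, (5) also holds for countably many coordinates.

**Proof of Proposition 1.** The first statement follows from (2). For $|\alpha|\ge2$ and small $|t|$, the function $c=1+tQ_\alpha(\mathbf v)$ is a copula density bounded by 2. Under it, $\langle\hat f,L_\alpha\rangle$ has mean $t\lambda_\alpha^{1/2}$. Differentiating at $t=0$ shows that its covariance with $\sum_sQ_\alpha(\mathbf v_s)$ at independence is $\lambda_\alpha^{1/2}$. By Cauchy–Schwarz, its variance is at least $\lambda_\alpha/n$. Sum over $|\alpha|\ge2$. ■

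**Proof of Theorem 1.** *i.* Choose $r$ disjoint blocks of $K$ coordinates. Let $x_b\in\mathbb R^K$ have entries $Q_1(v_j)$ for $j$ in block $b$. With $d=K^r$, $0/0=0$ and $\operatorname{sign}0=0$, put

$$\Psi(\mathbf v)=\bigotimes_{b=1}^r\frac{x_b}{|x_b|}\in\mathbb R^d,\qquad h_A(\mathbf v)=\operatorname{sign}\big(A'\Psi(\mathbf v)\big).$$

The reflection $v_j\mapsto m-1-v_j$, applied to one whole block, changes the sign of $h_A$. Averaging over any block therefore gives zero, so $h_A$ has components only at levels $r$ and above. Since $r\ge2$, the function equal to $1+h_A(\mathbf v)$ on cell $\mathbf v$ is a copula density bounded by 2.

Give $A$ the standard normal prior $\gamma$. Let $\Pi$ be the posterior and $\bar h=\int h_A\,d\Pi$. The Bayes risk is $E\|Th_A\|^2-E\|T\bar h\|^2$. By (1),

$$R_1(2)\ge E\|Th_A\|^2-\lambda^rE\|\bar h\|^2. \tag{6}$$

We bound the last term using the duality between Brascamp–Lieb and entropy inequalities (Carlen and Cordero-Erausquin, 2009). By sign symmetry and exchangeability within blocks, $E\Psi\Psi'=(p/d)I$, where $p=P(\Psi\ne0)$. So (4) applies to the nonzero $\Psi(\mathbf v)$ with common weight $b=d/(pm^k)$. For fixed data, set $F(A)=b\sum_{\mathbf v}\bar h(\mathbf v)h_A(\mathbf v)$. Then (4) and $\cosh t\le e^{t^2/2}$ give

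$$\log\int e^Fd\gamma\le\frac d{2p}\|\bar h\|^2,\qquad\text{while}\qquad\int Fd\Pi=\frac dp\|\bar h\|^2 .$$

Since $\int Fd\Pi\le KL(\Pi\|\gamma)+\log\int e^Fd\gamma$, we get $d\|\bar h\|^2\le2KL(\Pi\|\gamma)$. The mean of this divergence is the mutual information between $A$ and the sample. It is at most the mean divergence of the sampling law from Lebesgue measure, and hence at most $n\log2$. Thus

$$E\|\bar h\|^2\le\frac{2n\log2}{K^r}. \tag{7}$$

Next, $E[Ah_A(\mathbf v)]=\sqrt{2/\pi}\,\Psi(\mathbf v)$, so Bessel's inequality in $A$ gives $E\|Th_A\|^2\ge(2/\pi)\|T\Psi\|^2$. The last norm factorizes over blocks. For one block $x$, keep only the component of $x_i/|x|$ along $x_i$. This gives

$$\sum_{i=1}^K\big\|T(x_i/|x|)\big\|^2\ge\frac{\lambda(E|x|)^2}K\ge\frac{\lambda(E|x|^2)^3}{K\,E|x|^4}\ge\frac{\lambda K}{K+1},$$

by Hölder's inequality and $EQ_1^4\le9/5$. Together with (6) and (7), this proves i.

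*ii.* Level one of $w$ vanishes and $\operatorname{var}w\le M-1$, so the squared bias is at most $(M-1)\lambda^r$ by (1). A retained coefficient in (2) has variance at most $M\lambda_\alpha/n$, and $\sum_{|\alpha|=j}\lambda_\alpha=\binom kj(\tau-1)^j$. For $R_2$, estimate the same coefficients by sample means of $L_\alpha$, each of variance at most $M/n$.

*iii.* Let $r_0=\log n/\log(k/\log n)$. Then $r_0\to\infty$ and $r_0\ll\log n$. For $r$ of order $r_0$, we have $K\to\infty$ and $\log K\sim\log(k/\log n)$. Fix $\delta\in(0,1)$.

With $r=\lceil(1+\delta)r_0\rceil$ we have $K^r=n^{1+\delta+o(1)}$, and i gives the lower bound $\lambda^re^{-o(r)}$. With $r=\lfloor(1-\delta)r_0\rfloor$, the variance term in ii is at most $M(emk/r)^r/n=n^{-\delta+o(1)}\ll\lambda^r$. Use (3) and let $\delta\to0$. ■

The upper bounds of Theorem 2 rest on three lemmas. The first shows that positivity of the coefficients and boundedness of the density together force decay across levels, uniformly in $k$.

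**Lemma 1.** *There is $\theta>1$, depending only on $m$, such that every $f=\sum\hat f_\alpha L_\alpha\in\mathcal B_k(M)$ satisfies $\sum_\alpha\theta^{|\alpha|}\hat f_\alpha^2\le M$.*

**Proof.** Consider the convex set of vectors $(\int L_a\,d\nu)_{1\le a<m}$, where $\nu$ is a probability measure on $[0,1]$. The vector of $\beta_v$ is an interior point. Otherwise, a supporting hyperplane would give a nonzero polynomial $q\ge0$ on $[0,1]$ with $\int q\beta_v=0$. So for some $\theta>1$ there are probability measures $\nu_v$ with

$$\int L_a\,d\nu_v=\theta\int L_a\beta_v,\qquad 1\le a<m,\ v\in\Omega.$$

If $f=Tw$, the probability measure $\nu=m^{-k}\sum_{\mathbf v}w(\mathbf v)\bigotimes_j\nu_{v_j}$ has $\int L_\alpha\,d\nu=\theta^{|\alpha|}\hat f_\alpha$. The sum in the statement is therefore $\int f\,d\nu\le M$. ■

For the other two lemmas we need a limiting probability space.

**Notation.** Fix a finite probability space $S$ with positive weights and an orthonormal basis $e_0=1,e_1,\dots$ of its functions. For $i=(j,a)$ with $a\ge1$, write $e_i=e_a(x_j)$, and call $j$ the *site* and $a$ the *label*. A function on $S^k$ has *level* $\ell$ if it has the form

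$$p=\sum A(i_1,\dots,i_\ell)\,e_{i_1}\cdots e_{i_\ell},$$

where the array $A$ is symmetric and vanishes when two sites coincide. Then $\|p\|^2=\ell!\,|A|^2$, with $|A|$ the Euclidean norm. For $1\le a<\ell$, let $\|A\|_a$ be the operator norm of $A$ as a matrix with $a$ row indices and $\ell-a$ column indices.

Fix dimensions $k_N$ and a free ultrafilter on the positive integers. All limits in $N$ are along this ultrafilter. Call a sequence of functions on $S^{k_N}$ *tame* if each absolute moment is bounded in $N$. The joint laws of finitely many tame sequences are tight and so have a limit. These limits are consistent. By Kolmogorov's theorem, one probability space carries a random variable for every tame sequence, and we denote it by the same letter. Mixed moments converge, and identities $f=\psi(g_1,\dots,g_d)$ with $\psi$ continuous pass to the limit. All $\sigma$-fields are completed.

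We show below that $L_2$ bounded sequences of level $\ell$ are tame. Their limits form a space $\mathcal H_\ell$. It is closed in $L_2$, being isometric to an ultraproduct of Hilbert spaces.

Put $\mathcal G_1=\mathcal H_1$. For $\ell\ge2$, let $\mathcal G_\ell$ consist of those $Z\in\mathcal H_\ell$ with $E[Zpq]=0$ for all $p\in\mathcal H_a$, $q\in\mathcal H_{\ell-a}$ and $1\le a<\ell$. Call such $Z$ *primitive*. If $A,B,C$ are the arrays of $Z,p,q$, then $E[Zpq]=\lim\ell!\,\langle A,B\otimes C\rangle$. Taking leading singular vectors for $B$ and $C$ shows that

$$Z\text{ is primitive}\iff\lim\|A\|_a=0\text{ for }1\le a<\ell. \tag{8}$$

In particular, $Z$ remains primitive when $S$ is regarded as one component of a larger finite space, since its array is only padded with zeros.

**Lemma 2.** *(a.) Every element of $\mathcal H_\ell$ is measurable with respect to $\sigma(\mathcal G_1,\dots,\mathcal G_\ell)$.*

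*(b.) The primitive variables form a centred Gaussian family that is independent of $\mathcal G_1$. The elements of $\mathcal G_1$ are sub-Gaussian.*

**Proof.** We begin with an expansion at finite $N$. Take a product of a fixed number of functions of fixed levels, and expand its mean in joint cumulants of the $e_i$. This is a sum over partitions of the index positions of all the arrays.

A cumulant vanishes on a singleton, and also unless all sites in its block agree. A block containing two positions of the same array therefore contributes nothing. Once the partition and the labels are fixed, which can be done in a bounded number of ways, what remains is a bounded constant times

$$\sum\prod_iA_i. \tag{9}$$

There is one summation variable, a site, for each block. Each variable occurs in at least two arrays and at most once in each. For any arrays with this pattern,

$$\Big|\sum\prod_iA_i\Big|\le\prod_i|A_i|. \tag{10}$$

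Indeed, sum out one variable at a time, using $\sum_j\prod_{i\in I}|y_i(j)|\le\prod_{i\in I}(\sum_jy_i(j)^2)^{1/2}$ for $|I|\ge2$. This proves the tameness asserted above.

*(a.)* By definition, $\mathcal G_\ell$ is the orthogonal complement in $\mathcal H_\ell$ of the level $\ell$ parts of the products $pq$. Each such part is $pq$ minus a constant and elements of lower levels. Induction on $\ell$ gives the claim.

*(b.)* Let $Z$ be primitive of level $\ell$ with array $A$, and let $p_1,\dots,p_t$ have levels between 1 and $\ell$. In the expansion of $E[Zp_1\cdots p_t]$ there are three kinds of partition.

First, some position of $A$ may lie in a block of size at least three. Fix the site $j$ of that block and apply (10) to the other variables. Then sum over $j$, applying Cauchy–Schwarz to two other arrays in the block. Thus (9) is at most a constant times $\max_j|A(j,\cdot)|\le\|A\|_1$, which tends to zero.

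Second, all positions of $A$ may lie in pairs, with partners in at least two arrays. Let $B$ be one of these arrays, sharing $a<\ell$ variables with $A$. Fix the variables $y$ that do not occur in $A$. The sum over the variables of $A$ is at most

$$\|A\|_a\,|B(\cdot,y)|\prod_{\text{other arrays}}|A_i(\cdot,y)|.$$

Summing over $y$ by (10), we find that (9) is $O(\|A\|_a)$, which again tends to zero.

Third, all positions of $A$ may be paired with positions of a single $p_i$, which must then have level $\ell$. These partitions add up to $E[Zp_i]\,E\prod_{j\ne i}p_j$. Therefore, in the limit,

$$E[Zp_1\cdots p_t]=\sum_iE[Zp_i]\,E\prod_{j\ne i}p_j .$$

Given a product of primitive and level one variables, apply this repeatedly to a primitive factor of highest level. The mixed moments obtained are those of a centred Gaussian family independent of $\mathcal G_1$. A level one function is a sum of independent centred terms whose sup norms are bounded by a constant times their $L_2$ norms, so it is sub-Gaussian by Hoeffding's lemma. The moments therefore determine the joint laws. ■

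**Lemma 3.** *Fix $m\ge2$, $r\ge2$, $M\ge2$ and $\varepsilon>0$, and put $\rho=\lambda^r$. There is $C<\infty$ such that, for all $k$:*

*(a.) $\mathcal S_k(2)$ is covered by at most $\exp(Ck^{r-1})$ balls of squared radius $(2/\pi)\arcsin\rho+\varepsilon$;*

*(b.) $\mathcal B_k(M)$ is covered by at most $\exp(Ck^{r-1})$ balls of squared radius $2M\rho+\varepsilon$.*

*In each case the centres can be taken in the class.*

**Proof.** The last statement follows by projecting the centres on the class, which is closed and convex.

*Reduction to the limit.* Fix compactly supported Lipschitz functions $\psi_1,\psi_2,\dots$ that include a uniformly dense subset of $C_c(\mathbb R^d)$ for every $d$. Let $\mathcal A_{k,N}$ consist of the functions $\psi_i(p_1,\dots,p_d)$ on $S^k$, where $i\le N$ and each $p_j$ has norm at most one and level between 1 and $r-1$. The $p_j$ lie in a space of dimension $O(k^{r-1})$. So for fixed $N$ and $\delta>0$, $\mathcal A_{k,N}$ has a $\delta$-net of size $\exp O(k^{r-1})$.

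In each part we associate with every $g\in\mathcal A_{k,N}$ an approximant on the cube, by a map that does not increase distances. It suffices to find one $N$ for which every member of the class, in every dimension, is within the stated squared radius of an approximant, with $\varepsilon/2$ in place of $\varepsilon$. If there is no such $N$, choose a counterexample for each $N$, in some dimension $k_N$, and pass to the limit.

Let $\mathcal Y=\sigma(\mathcal G_1,\dots,\mathcal G_{r-1})$. Every element of $L_2(\mathcal Y)$ can be approximated in $L_2$ by variables $\psi_i(p_1,\dots,p_d)$ whose $N$th terms lie in $\mathcal A_{k_N,N}$ for $N\ge i$. We therefore reach a contradiction once we show that the limit of the counterexamples is within squared distance $(2/\pi)\arcsin\rho$, respectively $2M\rho$, of $L_2(\mathcal Y)$. In (a.) the distance will be the seminorm in (11).

Let $Z=(Z_i)$ be a union of orthonormal bases of the $\mathcal G_\ell$, $\ell\ge r$. By Lemma 2, the $Z_i$ are independent standard normal variables, independent of $\mathcal Y$, and every $\mathcal H_\ell$ is measurable with respect to $\sigma(\mathcal Y,Z)$.

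*(a.)* Take $S=\Omega$. Write the counterexamples as $1+Th$ with $|h|\le1$, and use the approximants $1+Tg$.

Obtain $\mathbf v^\circ$ from $\mathbf v$ by keeping each coordinate with probability $\lambda$ and resampling it otherwise. Write $g^\circ=g(\mathbf v^\circ)$, and form the limit on the pair space $\Omega^2$, with $\mathcal Y$ and $Z$ still referring to functions of $\mathbf v$. The operator $g\mapsto E[g^\circ\mid\mathbf v]$ multiplies level $\ell$ by $\lambda^\ell$. So, by (1), the symmetric form $\langle g_1,g_2\rangle_\lambda=E[g_1g_2^\circ]$ satisfies

$$\|Tg\|^2\le\langle g,g\rangle_\lambda\le\|g\|^2. \tag{11}$$

The form, and the isometry $g\mapsto g^\circ$, extend to the $L_2$ closure of the limits of tame functions of $\mathbf v$. This closure contains $L_2(\sigma(\mathcal Y,Z))$.

Let $H=E[h\mid\mathcal Y,Z]$. For tame $g$, the part of $E[g^\circ\mid\mathbf v]$ above level $D$ has norm at most $\lambda^D\|g\|$. The limit of $E[g^\circ\mid\mathbf v]$ is therefore $\sigma(\mathcal Y,Z)$ measurable, and

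$$\langle h-H,g\rangle_\lambda=0. \tag{12}$$

By continuity, (12) holds for every $g$ in the closure.

Write $H=H(Y,Z)$, a Borel function with values in $[-1,1]$ of countably many generators $Y$ of $\mathcal Y$ and countably many $Z_i$. Approximation by bounded Lipschitz functions shows that $H^\circ=H(Y^\circ,Z^\circ)$. Put $G(y)=EH(y,Z)$ and $H_y=H(y,\cdot)-G(y)$.

Apply Lemma 2 on the pair space. Since different levels are orthogonal, $(Z,Z^\circ)$ is independent of $(Y,Y^\circ)$. Moreover, the pairs $(Z_i,Z_i^\circ)$ are independent and Gaussian, with correlations $\rho_i\in(0,\rho]$. Let $a_y(\kappa)$ be the normalized Hermite coefficients of $H_y$. For any $y$ and $y^\circ$,

$$E\big[H_y(Z)H_{y^\circ}(Z^\circ)\big]=\sum_\kappa a_y(\kappa)a_{y^\circ}(\kappa)\prod_i\rho_i^{\kappa_i}\le\sup_y\sum_\kappa\rho^{\sum_i\kappa_i}a_y(\kappa)^2\le\frac2\pi\arcsin\rho,$$

by Cauchy–Schwarz and (5). Integrating over $(Y,Y^\circ)$ and using (12),

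$$\langle h-G(Y),h-G(Y)\rangle_\lambda=\langle H-G(Y),H-G(Y)\rangle_\lambda\le\frac2\pi\arcsin\rho .$$

In view of (11), this is the required contradiction.

*(b.)* Take for $S$ the $m$ Gauss–Legendre nodes in $(0,1)$ with their quadrature weights. The rule is exact up to degree $2m-1$. Restriction to $S^k$ is thus an isometry from the polynomials of degree below $m$ in each variable onto the functions on $S^k$. The approximant associated with $g$ is its interpolating polynomial.

Couple $x\in S$ with $v\in\Omega$ by $P(v\mid x)=P_v(x)$. All pairs have positive probability, $v$ is uniform, and

$$E[w(\mathbf v)\mid\mathbf x]=Tw(\mathbf x),\qquad E[L_\alpha(\mathbf x)\mid\mathbf v]=\lambda_\alpha^{1/2}Q_\alpha(\mathbf v). \tag{13}$$

Form the limit on this pair space, with $\mathcal Y$ and $Z$ referring to functions of $\mathbf x$.

Let $f=Tw$ be the counterexamples. By Lemma 1, their limit $f$ is $\sigma(\mathcal Y,Z)$ measurable. It is therefore an $L_2$ limit of variables $f_0=E[f\mid Y_0,Z_0]$, where $Y_0$ and $Z_0$ are finite vectors of generators. It suffices to prove

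$$E\operatorname{var}(f_0\mid Y_0)\le2M\rho. \tag{14}$$

Before taking limits, put $\zeta=E[Z_0\mid\mathbf v]$ and $\xi=Z_0-\zeta$. By (13), conditioning multiplies each index of an array by a diagonal contraction. By (8), the components of $\zeta$ and $\xi$ are then primitive. Also $\operatorname{cov}\zeta\le\rho I$, because all levels in $Z_0$ are at least $r$. Hence $\xi$ is Gaussian in the limit, with covariance $I-\operatorname{cov}\zeta\ge(1-\rho)I$.

The vector $\xi$ is orthogonal to all functions of $\mathbf v$ and to all levels below $r$. By Lemma 2(b.) on the pair space and Lemma 2(a.) on $\Omega$, it is independent of the $\sigma$-field generated jointly by $Y_0$ and by all the spaces $\mathcal H_\ell$ of functions of $\mathbf v$.

We now transfer this independence to the measure with density $w(\mathbf v)$, whose expectation we denote by $E_w$. Although $w$ need not be tame, its part $w_{\le D}$ of levels at most $D$ is tame, because

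$$\|w_{\le D}\|^2=\sum_{|\alpha|\le D}\hat f_\alpha^2/\lambda_\alpha\le M\lambda_{m-1}^{-D}.$$

For monomials $q_1(\xi)$ and $q_2(Y_0,\zeta)$, the product $q_1q_2$ has levels at most some fixed $D$. So

$$\lim E_w[q_1q_2]=E[w_{\le D}\,q_1q_2]=E[q_1]\,E[w_{\le D}\,q_2]=E[q_1]\lim E_w[q_2]. \tag{15}$$

All these moments are bounded in $N$. The laws of $(Y_0,\zeta,\xi)$ under $E_w$ thus converge, with their moments, to that of a vector $(Y^*,\zeta^*,\xi^*)$. By (15), $\xi^*$ has the same Gaussian law as $\xi$. By (13), $(Y^*,\zeta^*+\xi^*)$ has density $f_0\le M$ with respect to the law of $(Y_0,Z_0)$. All coordinates of $(Y^*,\zeta^*,\xi^*)$ are therefore sub-Gaussian, and (15) implies that $\xi^*$ is independent of $(Y^*,\zeta^*)$.

Let $\varphi$ be the standard normal density of $Z_0$. For almost every $y$, it follows that $f_0(y,z)\varphi(z)$ is the convolution of a finite positive measure with $N(0,(1-\rho)I)$. Unless it vanishes, $F=f_0(y,\cdot)$ thus has a smooth positive version of the form

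$$F(z)=e^{-b|z|^2/2}\int e^{t'z}\,d\mu_y(t),\qquad b=\frac\rho{1-\rho},$$

with $\mu_y\ge0$, and $F\le M$ everywhere by continuity. The function $\log F+b|z|^2/2$ is convex, so

$$\log M\ge\log F(z+t)\ge\log F(z)+t'\nabla\log F(z)-b|t|^2/2 .$$

Choosing $t=\nabla\log F(z)/b$ gives

$$|\nabla F|^2\le2bF^2\log(M/F)\le(2bM/e)F .$$

The Gaussian Poincaré inequality and $Ef_0=1$ now bound the left side of (14) by $2bM/e$. This is at most $2M\rho$ if $\rho\le1/2$. If $\rho>1/2$, use instead $Ef_0^2\le M\le2M\rho$. ■

**Proof of Theorem 2.** *Lower bounds.* Return to (6). Let $\mathbf u$ be uniform, and given $\mathbf u$ draw $\mathbf v$ and $\tilde{\mathbf v}$ independently from $\prod_jP_{v_j}(u_j)$. By the formula for the signs of two correlated normal variables,

$$E\|Th_A\|^2=E\big[h_A(\mathbf v)h_A(\tilde{\mathbf v})\big]=\frac2\pi E\arcsin\prod_{b=1}^r\frac{x_b'\tilde x_b}{|x_b||\tilde x_b|}.$$

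Since $E[Q_1(v_j)Q_1(\tilde v_j)]=\|TQ_1\|^2=\lambda$, each factor tends to $\lambda$ in probability as $K\to\infty$. The expression therefore tends to $(2/\pi)\arcsin\lambda^r$. The bound (7) tends to zero when $n\ll k^r$. By (3), this proves the lower bounds in i and ii. They hold in iii because uniform marginals are a special case.

*Upper bounds in i and ii.* Let $\mathcal N$ be the set of centres in Lemma 3, and let $f$ denote the target. For $g\in\mathcal N$, put $t_g=g$ in the problems $R_2$ and $R_3$, and $t_g(\mathbf u)=(T^*g)(\lfloor m\mathbf u\rfloor)$ in the problem $R_1$. Then $0\le t_g\le M$, and the sample mean $\bar t_g$ has expectation $\langle g,f\rangle$.

Let $\hat f$ minimize $\|g\|^2-2\bar t_g$ over $\mathcal N$. Then

$$\|\hat f-f\|^2\le\min_{g\in\mathcal N}\|g-f\|^2+4\max_{g\in\mathcal N}\big|\bar t_g-\langle g,f\rangle\big| . \tag{16}$$

By Hoeffding's inequality, the maximum has mean $O(\sqrt{k^{r-1}/n})$, uniformly over the class. This tends to zero, and $\varepsilon$ in Lemma 3 is arbitrary.

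*Upper bounds in iii.* Let $\mathcal D$ be the operator $TT^*$ of a larger order $m'$, with eigenvalues $\lambda'_a$. By Lemma 1, for $g\in\mathcal B_k(M)$,

$$\|\mathcal Dg-g\|^2\le M\sup_{\ell\ge0}\theta^{-\ell}\big[1-(\lambda'_{m-1})^\ell\big]^2 .$$

This tends to zero as $m'\to\infty$, uniformly in $k$. Fix $m'$ so large that replacing $t_g$ by $t=t_{\mathcal Dg}$ changes each expectation by at most $\varepsilon$. The new statistic has the form

$$t(\mathbf u)=\sum_{\mathbf a}b(\mathbf a)\prod_j\kappa_{a_j}(u_j),\qquad 0\le b\le M,$$

where $\kappa_0,\dots,\kappa_{m'-1}$ are nonnegative and sum to one. For $R_2$ and $R_3$ they are the binomial weights of order $m'$. For $R_1$ they are the integrals of these weights against $\beta_{\lfloor mu\rfloor}$. In both cases $\int\kappa_a\kappa_{a'}>0$ for all $a,a'$.

Use half of the sample to compute the empirical marginal distribution functions, and apply them to the other half. Almost surely, this replaces $u_{sj}$ by $G_j(u_{sj})$, where $G_j$ is a uniform empirical distribution function independent of the second half. Put $\eta_j=\sup_u|G_j(u)-u|$, so that $E\eta_j^2=O(1/n)$. Each $\kappa_a$ is Lipschitz or a step function, and hence $\int|\kappa_a\circ G_j-\kappa_a|\le C\eta_j$.

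Condition on $G=(G_j)$. The three integrals $\int(t\circ G)^2$, $\int(t\circ G)\,t$ and $\int t^2$ are means of $b(\mathbf a)b(\mathbf a')$ under product measures. In each of these measures, the probabilities of the $j$th factor are within $C\eta_j$ of the fixed positive numbers $\int\kappa_a\kappa_{a'}$. The Kullback–Leibler divergence from the third measure is thus at most $C\sum_j\eta_j^2$. By Pinsker's inequality,

$$\|t\circ G-t\|^2\le C\Big(\sum_j\eta_j^2\Big)^{1/2}$$

simultaneously for all $g\in\mathcal N$. The right side has mean $O(\sqrt{k/n})$, which tends to zero because $r\ge2$.

The sampling density is at most $M$, so using $t\circ G$ changes the conditional expectations by at most $M\|t\circ G-t\|$. Now apply (16) and Hoeffding's inequality to the second half, conditionally on the first, and let $\varepsilon\to0$. ■

## 7 Final Remarks

The exponential variance of the Bernstein estimator is unavoidable as long as its mean is kept exactly. For bounded densities and a fixed order, allowing a small error reduces the required sample size to a power of the dimension. We identified this power up to an additive constant. For densities bounded by 2, we also found the exact limit of the minimax risk between consecutive powers. None of this reduces the approximation error $c-c_m$ when the Bernstein model is false.

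Several questions remain open. We have not found the exact constant for $M>2$, or for $R_3$ in general, nor the limit when $n$ is proportional to $k^r$. The range $n\ll k$ is also not covered: the given marginals rule out the sign of a linear form, so our least favourable copulae are not available for $r=1$. Finally, the proof of Lemma 3 gives no rate of convergence, and the estimator of Theorem 2 searches over a very large set. We do not know whether the arcsine limit can be reached in polynomial time.
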